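# LIMITS OF THE "FIT" CRITERION IN PARAFAC: EXAMPLES AND BOUNDS FOR REAL MULTIMODAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Harshman (1970) chose the number of PARAFAC factors partly by observing how the fit improves as factors are added. This article asks how misleading that information can be for error-free multi-mode data. All results concern real loadings and least-squares fit.

For the $d$-mode data $\cos(\theta_1+\dots+\theta_d)$, the best possible fit is determined exactly for every number of factors. The $r$th factor adds the fraction $\binom{d-1}{r-1}2^{1-d}$ of the total sum of squares.

Every nondecreasing curve from 0 to 1 is shown to be approximately the fit curve of $N$-factor data with $2N$ modes which satisfy Jennrich's uniqueness condition. The approximation is to within $O(\sqrt{N\log N})$ factors and $O(N^{-2})$ in fit. For any fixed $\delta>0$, there are such data for which $(1-\delta)N$ factors account for only an exponentially small fraction of the sum of squares.

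An exponential is the worst that can happen. With any number of modes, one factor accounts for at least $e^{-13N}$ of the sum of squares of $N$-factor data. With sufficiently many modes, it can account for less than $6N\,3^{-N}$. Exponentially small fits require nearly dependent loadings and a number of modes at least proportional to $N$.

## CONTENTS

I. Introduction: Choosing the Number of Factors
II. The Fit Curve of the Multi-Mode Model
III. Development of an Elimination Principle
IV. Testing the Fit Criterion with Synthetic Data
V. A Lower Bound Theorem for the First Factor
VI. The Results in Relation to Other Work
References

## I. INTRODUCTION: CHOOSING THE NUMBER OF FACTORS

The explanatory claim of PARAFAC rests on the uniqueness of its solution. Jennrich's theorem (Harshman, 1970, Section V) guarantees uniqueness when the loadings are linearly independent in each mode and the correct number of factors is extracted. The investigator must still find that number.

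Harshman proposed two guides. One was whether the solution remains unique. The other, inherited from two-way factor analysis, was whether further factors significantly improve the fit. He also reported that a solution with too few factors resembles the true solution more or less closely according to the size of the shortfall. His experiments used three modes, but his model was formulated for any number. The present article examines the second guide in that generality.

### What Does a Small Improvement Mean?

For a two-way matrix, the successive improvements in fit are the squared singular values in decreasing order. Two assurances follow. After a small improvement, no later improvement can be large. Moreover, if $N$ factors generate the data, then $r$ factors account for at least the fraction $r/N$ of the sum of squares.

One might hope that Jennrich's condition would secure approximate versions of these assurances for PARAFAC. When the number of modes is unrestricted, both fail almost completely.

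Theorem 1 gives a simple data set whose improvements in fit form a binomial distribution. Theorem 2 shows that, with $2N$ modes, Jennrich's condition places no restriction on the limiting shape of the fit curve beyond monotonicity. For large $N$, an investigator can extract 99% of the true number of factors, optimize globally, and explain almost nothing. Yet $N$ factors give an exact and unique solution.

Theorem 3 determines what can still be guaranteed. Over all numbers of modes, the smallest possible share of the first factor in $N$-factor data is $e^{-\Theta(N)}$.

The closest earlier results are the three-mode case of Theorem 1 (ten Berge, Kiers and de Leeuw, 1988) and a sharp two-factor bound of the type in Theorem 3 (Eisenmann and Uschmajew, 2023). They are discussed in Section VI.

## II. THE FIT CURVE OF THE MULTI-MODE MODEL

A $d$-mode array is an element of $\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$, with the usual inner product and norm. An *$r$-factor array* has the form

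$$Y=\sum_{l=1}^r\lambda_l\,a_{l1}\otimes\dots\otimes a_{ld},\tag{1}$$

where the $a_{lt}$ are real unit vectors and the $\lambda_l$ are real numbers, possibly zero. Define

$$s_r(X)=\sup_{\|Y\|=1}|\langle X,Y\rangle|,\qquad \rho_r(X)=\inf_Y\|X-Y\|,$$

with $Y$ ranging over $r$-factor arrays. Optimizing the scale of $Y$ gives $s_r(X)^2+\rho_r(X)^2=\|X\|^2$. The *fit curve* of $X\ne0$ is

$$\operatorname{fit}_X(r)=\frac{s_r(X)^2}{\|X\|^2}=1-\frac{\rho_r(X)^2}{\|X\|^2}.\tag{2}$$

The optimum need not be attained. An upper bound on (2) therefore also covers sequences of solutions whose loadings diverge.

Both $s_r$ and $\rho_r$ are 1-Lipschitz, and $s_r$ is a norm with $s_r(X)\le\|X\|$. Neither changes under an orthogonal transformation of a mode. Neither changes when a mode is embedded isometrically in a larger space, because any competing array can be projected back without increasing its error or its number of factors.

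### Adequate Data

For $d\ge3$, an array will be called *adequate $N$-factor data* if it has $N$ levels in each mode and can be written in the form (1) with $r=N$, all $\lambda_l\neq0$, and linearly independent vectors $a_{1t},\dots,a_{Nt}$ in every mode $t$.

Such data require exactly $N$ factors. Their $N$-factor solution is unique up to order and scale, by Jennrich's theorem applied after merging modes $3,\dots,d$.

Nonsingular matrices are dense among square matrices. Hence every $N$-factor array with at most $N$ levels per mode is, after embedding, a limit of adequate $N$-factor data.

## III. DEVELOPMENT OF AN ELIMINATION PRINCIPLE

The examples will be built from the complex arrays

$$V_q=v_q^{\otimes d},\qquad v_q=(\sqrt{1-q},\ i\sqrt q),\qquad 0<q\le\tfrac12.$$

Brackets and dot products are extended bilinearly to complex vectors. The useful property of $v_q$ is that no real direction is orthogonal to it. For $a=(\cos\theta,\sin\theta)$,

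$$|v_q\cdot a|^2=(1-q)\cos^2\theta+q\sin^2\theta\ge q.\tag{3}$$

Each mode thus offers a chance of at least $q$ to eliminate any chosen real factor. The first lemma makes this precise. Write $B_{d,q}$ for a binomial random variable with $d$ trials and success probability $q$.

**Lemma 1:** Every real $r$-factor array $Y\in(\mathbb R^2)^{\otimes d}$ of norm one satisfies

$$|\langle V_q,Y\rangle|^2\le\Pr(B_{d,q}<r).$$

**Proof:** Write $Y$ as in (1). Choose arbitrary real unit vectors $a_{lt}$ for $l>r$, and let $a_{lt}^\perp$ be $a_{lt}$ rotated through a right angle.

For a binary word $\omega$ of length $d$, put $l(t)=1+\omega_1+\dots+\omega_{t-1}$. Let $E_\omega$ be the product array whose vector in mode $t$ is

$$a_{l(t),t}\ \text{ if }\omega_t=0,\qquad a_{l(t),t}^\perp\ \text{ if }\omega_t=1.\tag{4}$$

Two different words give perpendicular vectors at the first position where they differ. The $E_\omega$ therefore form an orthonormal basis.

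Suppose $\omega$ contains at least $r$ ones. At the position of its $l$th one, its vector is perpendicular to that of factor $l$. Thus $E_\omega$ is orthogonal to all $r$ terms of $Y$. By the Cauchy–Schwarz inequality,

$$|\langle V_q,Y\rangle|^2\le\sum_{\omega:\ \omega_1+\dots+\omega_d<r}|\langle V_q,E_\omega\rangle|^2 .$$

Each summand is a product over modes, and the two choices in (4) give factors which sum to one. The numbers $|\langle V_q,E_\omega\rangle|^2$ consequently define the distribution of a random binary word. By (3), each digit equals one with conditional probability at least $q$, whatever the earlier digits were. Generating the digits from independent uniform variables shows that their sum stochastically dominates $B_{d,q}$. ∎

For the opposite direction, let $D_j\in(\mathbb R^2)^{\otimes d}$ be the sum of all product arrays with $(0,1)$ in exactly $j$ modes and $(1,0)$ in the others. The $D_j$ are mutually orthogonal, and $\|D_j\|^2=\binom dj$. The following fact is standard.

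**Lemma 2:** Every real linear combination of $D_0,\dots,D_{r-1}$ is a limit of real $r$-factor arrays.

**Proof:** We have $(1,x)^{\otimes d}=\sum_jx^jD_j$. Take the $j$th forward difference of this polynomial at zero, with step $h$, and divide by $j!\,h^j$. The result tends to $D_j$ as $h\to0$. For $j<r$, all these differences are combinations of the same $r$ product arrays $(1,lh)^{\otimes d}$, $0\le l<r$. ∎

The part of $V_q$ orthogonal to $D_0,\dots,D_{r-1}$ has squared norm

$$\sum_{j\ge r}\binom dj q^j(1-q)^{d-j}=\Pr(B_{d,q}\ge r).\tag{5}$$

## IV. TESTING THE FIT CRITERION WITH SYNTHETIC DATA

### A. A data set whose fit curve can be found exactly

**Theorem 1:** Let $d\ge2$ and $n\ge3$, and let $X$ have entries

$$x_{j_1\dots j_d}=\cos\frac{2\pi(j_1+\dots+j_d)}{n},\qquad 1\le j_t\le n .$$

Then, for $1\le r\le d$,

$$\operatorname{fit}_X(r)=2^{1-d}\sum_{j=0}^{r-1}\binom{d-1}{j}.\tag{6}$$

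The same formula holds for approximating $\cos(\theta_1+\dots+\theta_d)$ in $L^2([0,2\pi]^d)$ by sums of $r$ products of real functions of one variable.

**Proof:** In each mode, the cosine and the sine are orthogonal and have equal norms. In both settings the data are therefore a multiple of an isometric copy of the unit array

$$S=\sqrt2\operatorname{Re}V_{1/2}=2^{(1-d)/2}\sum_{j\text{ even}}(-1)^{j/2}D_j .$$

This array satisfies

$$\Big\langle S,\ \bigotimes_t(\cos\theta_t,\sin\theta_t)\Big\rangle=2^{(1-d)/2}\cos(\theta_1+\dots+\theta_d).\tag{7}$$

Given a unit $r$-factor array $Y$, form the basis (4). For each word $\alpha$ of length $d-1$, the arrays $E_{\alpha0}$ and $E_{\alpha1}$ differ only by a right-angle rotation in the last mode. By (7),

$$\langle S,E_{\alpha0}\rangle^2+\langle S,E_{\alpha1}\rangle^2=2^{1-d}.$$

Both arrays are orthogonal to $Y$ if $\alpha$ contains at least $r$ ones. Counting the remaining words and applying Cauchy–Schwarz gives the upper bound in (6).

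For the lower bound, rotating one mode through a right angle changes $S$ into

$$S'=\sqrt2\operatorname{Im}V_{1/2}=2^{(1-d)/2}\sum_{j\text{ odd}}(-1)^{(j-1)/2}D_j .$$

Thus $S$ and $S'$ have the same fit curve. Take whichever of them contains $D_{r-1}$, and retain its terms with $j<r$. By Lemma 2, this orthogonal projection is a limit of $r$-factor arrays. Its squared norm is

$$2^{1-d}\left[\binom d{r-1}+\binom d{r-3}+\cdots\right],$$

which equals the right side of (6) by Pascal's rule. ∎

**TABLE 1. Best Possible Fit to the Cosine Data**

| Modes | 1 factor | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| 3 | 1/4 | 3/4 | 1 | | | | |
| 4 | 1/8 | 4/8 | 7/8 | 1 | | | |
| 5 | 1/16 | 5/16 | 11/16 | 15/16 | 1 | | |
| 7 | 1/64 | 7/64 | 22/64 | 42/64 | 57/64 | 63/64 | 1 |

With seven modes, the fourth factor improves the fit twenty times as much as the first. For large $d$, any fixed level of fit strictly between 0 and 1 is first reached at $d/2+O(\sqrt d)$ factors.

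Since $\rho_d(S)=0$, Section II shows that adequate $d$-factor data can reproduce (6) as closely as desired when $d\ge3$.

### B. Data with a prescribed fit curve

The real part of $V_q$ is almost impossible to fit with substantially fewer than $qd$ factors. It is fitted almost perfectly with substantially more. Lemma 2 allows the *same* factors to serve for all values of $q$ at once, so these transitions can be combined freely.

**Theorem 2:** Let $N\ge2$ and $w\ge1$ be integers. Let $\varphi$ be a nondecreasing function on the integers, equal to 0 for $r\le0$ and to 1 for $r\ge N$. There exist adequate $N$-factor data $X$ with $2N$ modes such that

$$\varphi(r-3w)-\varepsilon\ \le\ \operatorname{fit}_X(r)\ \le\ \varphi(r+3w)+\varepsilon\qquad(1\le r\le N),\tag{8}$$

where $\varepsilon=28N\exp(-w^2/(4N))$.

**Proof:** If $w>N/2$, any adequate data satisfy (8). Assume $w\le N/2$, and put

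$$d=2N,\qquad J=\lfloor N/w\rfloor-1,\qquad \eta=e^{-w^2/(4N)},\qquad \kappa=2N\eta .$$

For $1\le j\le J$, let $q_j=jw/d$ and $U_j=\sqrt2\operatorname{Re}V_{q_j}$. Define nonnegative weights by

$$p_1+\dots+p_j=\varphi((j+2)w).$$

They sum to one because $(J+2)w>N$. For $A\subseteq\{1,\dots,J\}$, write

$$p(A)=\sum_{j\in A}p_j,\qquad Z_A=\sum_{j\in A}\sqrt{p_j}\,U_j ,$$

and let $Z$ be the corresponding sum over all $j$.

*(a) The components are nearly orthonormal.* Write $q_j=\sin^2\beta_j$ with $0<\beta_j\le\pi/4$. Direct multiplication gives

$$\langle U_j,U_l\rangle=\cos^d(\beta_j-\beta_l)+\cos^d(\beta_j+\beta_l).$$

The derivative of $\sin^2\beta$ is at most one. Hence every nonzero angle in this expression has absolute value between $w/d$ and $\pi/2$. Since $0\le\cos x\le e^{-x^2/2}$ on that interval, each entry of the Gram matrix differs from the corresponding entry of the identity by at most $2\eta$. Consequently,

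$$\big|\|Z_A\|^2-p(A)\big|\le2\eta\Big(\sum_{j\in A}\sqrt{p_j}\Big)^2\le\kappa\,p(A),$$

and therefore

$$\big|\|Z_A\|-\sqrt{p(A)}\big|\le\kappa.\tag{9}$$

*(b) Upper bound on fit.* Hoeffding's (1963) inequality bounds each of $\Pr(B_{d,q}\le dq-w)$ and $\Pr(B_{d,q}\ge dq+w)$ by $e^{-2w^2/d}=\eta^4$.

Let $A=\{j:jw<r+w\}$, so that $p(A)\le\varphi(r+3w)$. For $j\notin A$, Lemma 1 gives $s_r(U_j)\le\sqrt2\eta^2$. Also $\sqrt2\eta^2\sum_j\sqrt{p_j}\le\kappa$. The triangle inequality and (9) yield

$$s_r(Z)\le\sqrt{\varphi(r+3w)}+2\kappa.\tag{10}$$

*(c) Lower bound on fit.* Let $C=\{j:(j+1)w\le r\}$. If $C$ is empty, then $r<2w$ and $\varphi(r-3w)=0$. Otherwise its largest element satisfies $(j+2)w>r$. In either case $p(C)\ge\varphi(r-3w)$.

By (5), each $U_j$ with $j\in C$ is within $\sqrt2\eta^2$ of the real span of $D_0,\dots,D_{r-1}$. Hence $Z_C$ is within $\kappa$ of that span, and Lemma 2 gives $\rho_r(Z_C)\le\kappa$. Applying (9) to the complement of $C$,

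$$\rho_r(Z)\le\sqrt{1-\varphi(r-3w)}+2\kappa.\tag{11}$$

*(d) Passage to adequate data.* When $r=N$, the set $C$ contains every index. Thus $\rho_N(Z)\le\kappa$, and there are adequate $N$-factor data $X'$ within $2\kappa$ of $Z$. By (9), $\big|\|X'\|-1\big|\le3\kappa$. The unit array $X=X'/\|X'\|$ is therefore within $5\kappa$ of $Z$. Now (10) and (11) give

$$\sqrt{\operatorname{fit}_X(r)}\le\sqrt{\varphi(r+3w)}+7\kappa,\qquad
\sqrt{1-\operatorname{fit}_X(r)}\le\sqrt{1-\varphi(r-3w)}+7\kappa .$$

For $a,b\in[0,1]$, the inequality $a\le b+7\kappa$ implies $a^2\le b^2+14\kappa$. Since $14\kappa=\varepsilon$, this proves (8). ∎

### C. Consequences for choosing the number of factors

(1) *Any limiting shape is possible.* Take $w=\lceil\sqrt{12N\ln N}\rceil$, so that $\varepsilon\le28/N^2$. Let $g$ be continuous and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. The choice $\varphi(r)=g(r/N)$ gives adequate data $X_N$ with $2N$ modes for which

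$$\max_{1\le r\le N}\big|\operatorname{fit}_{X_N}(r)-g(r/N)\big|\longrightarrow0 .$$

The curve can have any finite number of apparent elbows, in prescribed places.

(2) *Almost all the factors can explain almost nothing.* Fix $0<\delta<1$. Take $\varphi(r)=0$ for $r<N$, and $w=\lfloor\delta N/4\rfloor$. For all sufficiently large $N$,

$$\operatorname{fit}_X(r)\le e^{-\delta^2N/70}\quad\text{for }r\le(1-\delta)N,\qquad\operatorname{fit}_X(N)=1 .\tag{12}$$

Consider any rule which stops after a fixed number of consecutive improvements below a fixed fraction of the total sum of squares. For large $N$, that rule stops at its first opportunity on these data, with almost the whole sum of squares unexplained.

Since the fit curve is continuous in the data, these effects persist under sufficiently small changes of the loadings and sufficiently small noise.

## V. A LOWER BOUND THEOREM FOR THE FIRST FACTOR

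It remains possible, so far, that adding still more modes would drive the fit to zero while $N$ stays fixed. The next theorem excludes this. It also shows that the exponential order in (12) cannot be improved.

**Theorem 3:** Every nonzero real $N$-factor array $X$ with $d$ modes satisfies

$$\text{(a)}\quad\operatorname{fit}_X(1)\ge\binom{N+d-2}{d-1}^{-1},\qquad\qquad\text{(b)}\quad\operatorname{fit}_X(1)\ge e^{-13N}.$$

(c) For each $N\ge2$ and all sufficiently large $d$, there exist adequate $N$-factor data with $\operatorname{fit}_X(1)<6N\,3^{-N}$.

### The Bound for a Given Number of Modes

**Proof of (a):** Use induction on $d$. The case $d=1$ is immediate.

Enlarging the first mode if necessary, choose orthonormal vectors $u_1,\dots,u_N$ such that $a_{l1}$ lies in the span of $u_1,\dots,u_l$. Then $X=\sum_ju_j\otimes X_j$, where $X_j$ is an $(N-j+1)$-factor array with $d-1$ modes. Moreover, $s_1(X_j)\le s_1(X)$. Hence

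$$\|X\|^2=\sum_j\|X_j\|^2\le s_1(X)^2\sum_{m=1}^N\binom{m+d-3}{d-2}=s_1(X)^2\binom{N+d-2}{d-1}.\qquad∎$$

### An Inequality Which Does Not Involve the Number of Modes

The main step toward (b) is to show that an appreciable part of $X$ departs from one of its own factors in fewer than $N$ modes.

Let $\|X\|=1$, and write $X$ as in (1) with $r=N$. Let $P_{lt}$ be the orthogonal projection onto $a_{lt}$ in mode $t$, acting as the identity in the other modes. For a set $K$ of modes, define

$$X_{l,K}=\prod_{t\in K}(I-P_{lt})\prod_{t\notin K}P_{lt}\,X,\qquad m_l(k)=\sum_{|K|=k}\|X_{l,K}\|^2 .$$

For fixed $l$, the arrays $X_{l,K}$ are mutually orthogonal and sum to $X$. Thus $\sum_km_l(k)=1$.

**Lemma 3:**

$$\sum_{l=1}^N\sum_{k=0}^d\frac{m_l(k)}{k+1}\ge1 .\tag{13}$$

**Proof:** Choose arbitrary unit vectors $a_{lt}$ for $l>N$, and fix an ordering $\pi$ of the modes. Define projections indexed by binary words of length at most $d$. The empty word has $Q_\emptyset=I$. If $\omega$ has length $s<d$ and contains $l-1$ ones, put

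$$Q_{\omega0}=Q_\omega P_{l,\pi(s+1)},\qquad Q_{\omega1}=Q_\omega(I-P_{l,\pi(s+1)}).$$

These are orthogonal projections, and those of any one length sum to $I$. Two of them have orthogonal ranges unless one word is a prefix of the other. As in Lemma 1, $Q_\omega X=0$ if $\omega$ contains at least $N$ ones. Summing over the lengths $0,\dots,d$ gives

$$d+1=\sum_{\omega\text{ with fewer than }N\text{ ones}}\|Q_\omega X\|^2.\tag{14}$$

Each word in (14) is uniquely of the form $\alpha0^h$, where $\alpha$ is empty or ends in a one. Let $W_l$ be the set of such words $\alpha$ containing exactly $l-1$ ones. No member of $W_l$ is a proper prefix of another.

For a set $G$ of modes, write $P_{l,G}=\prod_{t\in G}P_{lt}$. If $\alpha\in W_l$ has length $s\le d-h$, then

$$Q_{\alpha0^h}=Q_\alpha P_{l,G},\qquad G=\{\pi(s+1),\dots,\pi(s+h)\}.$$

Now choose $\pi$ uniformly at random, and let $G_h$ consist of its last $h$ modes. The projection $Q_\alpha$ depends only on $\pi(1),\dots,\pi(s)$. Given these, $G$ and $G_h$ have the same distribution. Taking expectations in (14) therefore gives

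$$d+1=\sum_{l=1}^N\sum_{h=0}^d\ \mathbb E\sum_{\substack{\alpha\in W_l\\ \text{length}\le d-h}}\|Q_\alpha P_{l,G_h}X\|^2\ \le\ \sum_{l=1}^N\sum_{h=0}^d\mathbb E\|P_{l,G_h}X\|^2 .$$

The inequality holds because the projections $Q_\alpha$, $\alpha\in W_l$, have mutually orthogonal ranges.

Finally, $\|P_{l,G_h}X\|^2$ is the sum of $\|X_{l,K}\|^2$ over the sets $K$ disjoint from $G_h$. For $|K|=k$,

$$\sum_{h=0}^d\Pr(K\cap G_h=\emptyset)=\sum_{h=0}^d\frac{\binom{d-h}{k}}{\binom dk}=\frac{d+1}{k+1}.$$

Substituting and dividing by $d+1$ proves (13). ∎

### The Bound for Any Number of Modes

**Proof of (b):** Assume $\|X\|=1$, and put $\sigma=s_1(X)$.

*Step 1: Selecting a factor.* By (13), some $l$ satisfies $\sum_km_l(k)/(k+1)\ge1/N$. Put $M=\sum_{k<N}m_l(k)$. Then

$$M+\frac{1-M}{N+1}\ge\frac1N,$$

so $M\ge N^{-2}$. Hence $m_l(k)\ge N^{-3}$ for some $k<N$.

If $k=0$, then $\sigma^2\ge N^{-3}$ and the proof is complete. Otherwise fix these values of $l$ and $k$, and abbreviate $a_{lt}$ to $a_t$.

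*Step 2: Reducing to $k$ modes.* Assign each mode $t$ independently and uniformly to a group $g(t)\in\{1,\dots,k\}$. A given set of $k$ modes meets every group with probability $k!/k^k\ge e^{-k}$. Let $Z$ be the sum of $X_{l,K}$ over the $k$-element sets $K$ which meet every group. Some assignment satisfies

$$\|Z\|^2\ge e^{-k}N^{-3}.$$

Fix that assignment. In the tensor product of the modes of group $g$, let $L_g$ be the subspace of arrays

$$y_g=\sum_{t:\,g(t)=g}\ b_t\otimes\bigotimes_{\substack{s\ne t\\ g(s)=g}}a_s,\qquad b_t\perp a_t,\tag{15}$$

with each vector placed in its own mode. Such an array has $\|y_g\|^2=\sum_{g(t)=g}\|b_t\|^2$.

The array $Z$ is the orthogonal projection of $X$ onto $L_1\otimes\dots\otimes L_k$. It is therefore an $N$-factor array when each group is regarded as one mode. By (a), there are real unit arrays $y_g\in L_g$ for which $c=\langle X,y_1\otimes\dots\otimes y_k\rangle$ satisfies

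$$c^2\ge\binom{N+k-2}{k-1}^{-1}\|Z\|^2\ge(4e)^{-N}N^{-3}.\tag{16}$$

*Step 3: Returning to a real product array.* With the vectors $b_t$ from (15), define functions on $\mathbb C^k$ by

$$F(z)=\Big\langle X,\ \bigotimes_t(a_t+z_{g(t)}b_t)\Big\rangle,\qquad \Phi(z)=F(z)\exp\Big(-\tfrac12\sum_gz_g^2\Big).$$

The product array in this formula has norm

$$\prod_t\big(1+|z_{g(t)}|^2\|b_t\|^2\big)^{1/2}\le e^{\|z\|^2/2}.$$

It follows that, for real vectors $\xi$ and $\tau$,

$$|\Phi(\xi)|\le\sigma,\qquad|\Phi(\xi+i\tau)|\le e^{\|\tau\|^2}.\tag{17}$$

The coefficient of $z_1\cdots z_k$ in $F$ is $c$. Cauchy's estimate supplies a point $\zeta=\xi+i\tau$, with all $|\zeta_g|=1$, at which $|F(\zeta)|\ge|c|$. Since $\|\xi\|^2+\|\tau\|^2=k$,

$$|\Phi(\zeta)|^2\ge c^2e^{-k+2\|\tau\|^2}.$$

Consider the entire function $u\mapsto\Phi(\xi+u\tau)$. By (17), it is bounded by $\sigma$ on the real line and by $e^{4\|\tau\|^2}$ throughout the strip $0\le\operatorname{Im}u\le2$. Hadamard's three-lines theorem, applied at $u=i$, gives

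$$|\Phi(\zeta)|^2\le\sigma e^{4\|\tau\|^2}.$$

Combining the last two inequalities yields $\sigma\ge c^2e^{-3k}$. By (16) and $\ln N\le N/e$,

$$\sigma^2\ge(4e^4)^{-2N}N^{-6}\ge\exp\big[-(8+2\ln4+6/e)N\big]\ge e^{-13N}.\qquad∎$$

### Data with a Still Smaller First Factor

Two classical results are needed.

- For a real symmetric array $Y$, $s_1(Y)=\max_{\|a\|=1}|\langle Y,a^{\otimes d}\rangle|$ (Banach, 1938).
- The Hermite polynomial
$$H_n(x)=\sum_{m\le n/2}\frac{(-1)^mn!}{m!\,(n-2m)!}(2x)^{n-2m}$$
satisfies $H_n(x)^2e^{-x^2}\le2^nn!$ for all real $x$ (Indritz, 1961).

**Proof of (c):** Put $n=N-1$ and write $H_n(x)=\sum_jh_jx^j$. By Lemma 2, the symmetric array

$$Y_d=\sum_{j=0}^nh_j\,j!\,d^{-j/2}D_j$$

is a limit of $N$-factor arrays.

Up to sign, every unit vector in $\mathbb R^2$ has the form $a=(\sqrt{1-x^2/d},\ x/\sqrt d)$ with $|x|\le\sqrt d$. For this vector,

$$\langle Y_d,a^{\otimes d}\rangle=\sum_{j=0}^nh_j\,\frac{j!\binom dj}{d^j}\,x^j\Big(1-\frac{x^2}d\Big)^{(d-j)/2}.$$

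As $d\to\infty$, this tends to $H_n(x)e^{-x^2/2}$ uniformly on bounded intervals. For $d\ge2n$, its absolute value is at most $\sum_j|h_j||x|^je^{-x^2/4}$, which controls large $|x|$ uniformly in $d$. The two cited results give

$$\limsup_{d\to\infty}s_1(Y_d)^2\le2^nn!.$$

On the other hand,

$$\lim_{d\to\infty}\|Y_d\|^2=\sum_jh_j^2\,j!=n!\sum_{m\le n/2}\frac{n!\,4^{n-2m}}{m!^2\,(n-2m)!}.$$

The last sum is the constant coefficient of $(4+z+z^{-1})^n$. This Laurent polynomial is positive on the unit circle, so its constant coefficient is the largest of its $2n+1$ coefficients. Those coefficients sum to $6^n$. Therefore

$$\limsup_{d\to\infty}\operatorname{fit}_{Y_d}(1)\le(2n+1)3^{-n}<6N\,3^{-N}.$$

For large $d$, adequate $N$-factor data sufficiently close to $Y_d$ satisfy the same strict inequality. ∎

### Conditions Which Exclude the Extreme Examples

Theorem 3(a) shows that $\operatorname{fit}_X(1)\ge e^{-o(N)}$ whenever $d=o(N)$. The number of modes used in (12) is thus of the smallest possible order.

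Nearly dependent loadings are also necessary. Suppose the unit-column loading matrix of the first mode has least singular value $\gamma>0$. Choose $l$ with $|\lambda_l|$ largest, so that $\|X\|\le N|\lambda_l|$. The dual vector $a^*$ to $a_{l1}$ has norm at most $1/\gamma$, and

$$\langle X,a^*\otimes a_{l2}\otimes\dots\otimes a_{ld}\rangle=\lambda_l .$$

Hence $\operatorname{fit}_X(1)\ge\gamma^2/N^2$. The same argument applies to every mode. The examples therefore concern the rank condition in Jennrich's theorem. A quantitative independence condition does provide protection.

## VI. THE RESULTS IN RELATION TO OTHER WORK

### The Cosine Array

For $d=3$, the array $S$ is, up to scale and orthogonal transformations, the $2\times2\times2$ array devised by Kruskal, Harshman and Lundy to study degenerate solutions. Ten Berge, Kiers and de Leeuw (1988) determined the infimum of its two-factor loss, which corresponds to the entry 3/4 in Table 1.

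For general $d$, Beylkin and Mohlenkamp (2005) and Mohlenkamp and Monzón (2005) showed that the sine of a sum has an exact representation with $d$ real products. The one-factor value $2^{1-d}$ is known from work on orthogonal tensors and Chebyshev forms (Li, Nakatsukasa, Soma and Uschmajew, 2018; Agrachev, Kozhasov and Uschmajew, 2020). These results give the two ends of the curve (6). Theorem 1 supplies all the values between them.

The restriction to real loadings is essential, since two complex factors fit $S$ exactly. Every matrix unfolding of $S$ has rank two, so the singular values of unfoldings cannot detect the effect.

### Bounds for the First Factor

Eisenmann and Uschmajew (2023) proved the sharp lower bound $(1-1/d)^{d-1}$ on the one-factor fit of real two-factor data. For general $N$, the standard estimate from the dimensions of the modes is $N^{-(d-1)}$, which tends to zero as modes are added.

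The results cited for the cosine array already imply that the one-factor fit can be as small as $2^{1-N}$. Theorem 3 improves the base of that example from 2 to 3. It also gives what is, to the author's knowledge, the first exponential lower bound valid for all $N$ and independent of $d$.

### Sources of the Methods

The elimination in Lemma 1 is a quantitative use of the substitution method of algebraic complexity (Bürgisser, Clausen and Shokrollahi, 1997). It is also related to the sequential nulling receivers of quantum optics (Bondurant, 1993). Limits of difference quotients, as in Lemma 2, are familiar from the study of degeneracy (de Silva and Lim, 2008). Random grouping is a standard decoupling device.

The question answered by Theorem 2 is modeled on the result of Greenbaum, Pták and Strakoš (1996) concerning the possible convergence curves of GMRES. That three-mode improvements need not decrease is already recognized in selection procedures such as that of Ceulemans and Kiers (2006). Theorem 2 shows how far the entire curve can depart from the two-way pattern when there are many modes.

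### Remaining Questions

The exact exponential rate in Theorem 3 is not determined here. Nor is the worst case for three modes, where (a) gives $\operatorname{fit}_X(1)\ge2/[N(N+1)]$.

Even with three modes, the two-way bound $1/N$ fails by a power of $N$. The array of $n\times n$ matrix multiplication has squared norm $n^3$ and $s_1=1$. It has a representation with $O(n^{2.38})$ factors (Coppersmith and Winograd, 1990). Nearby adequate data therefore have $\operatorname{fit}_X(1)=O(N^{-1.26})$. The present arguments do not decide whether three-mode data can keep a vanishing fit until a fixed proportion of their factors has been extracted.
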